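# A Real-Determinant Proof of the Fan–Tits Characterization of the Structured Singular Value

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Tits showed that, for complex uncertainty with non-repeated full blocks, the structured singular value of a matrix $M$ is the maximum of $\|Mx\|$ under smooth constraints on the blocks of $x$. Their proof rests on Doyle's spectral radius formula, which is itself proved by complex analysis. This note proves the characterization in full, directly from the definition. Once $\mathbb C^n$ is viewed as $\mathbb R^{2n}$, the only difficult step follows from two facts: a determinant is linear in each row, and a real monic polynomial that is nonpositive at $t$ has a root in $[t,\infty)$. Doyle's formula for these block-structures is obtained as a corollary.

## 1. Introduction and preliminaries

The *structured singular value*, due to Doyle [2], measures the robustness of a feedback system against block diagonal perturbations. For non-repeated complex full blocks, Fan and Tits [1, Theorem 2.1] expressed it as the optimal value of several smooth maximization problems. The purpose of this note is to give a short, elementary and self-contained proof of their theorem.

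We write $\rho(M)$, $\overline\sigma(M)$ and $M^H$ for the spectral radius, largest singular value and conjugate transpose of a matrix $M$, and $\|x\|$ for the Euclidean norm. A *block-structure* is a tuple $(k_1,\dots,k_m)$ of positive integers with sum $n$. One such structure and one matrix $M\in\mathbb C^{n\times n}$ are fixed throughout. A vector $x\in\mathbb C^n$ splits into blocks $x_i\in\mathbb C^{k_i}$, and $P_i$ is the orthogonal projection on the $i$th block, so that $\|P_ix\|=\|x_i\|$. With $i$th diagonal blocks of size $k_i\times k_i$, let

$$\mathcal D=\{\operatorname{diag}(d_1I_{k_1},\dots,d_mI_{k_m})\mid d_i>0\},$$

$$\mathcal U=\{\operatorname{diag}(U_1,\dots,U_m)\mid U_i\text{ unitary}\},$$

$$X_\delta=\{\operatorname{diag}(\Delta_1,\dots,\Delta_m)\mid \Delta_i\text{ complex},\ \overline\sigma(\Delta_i)\le\delta\}.$$

**Definition 1.1.** The *structured singular value* $\mu(M)$ is the reciprocal of the least $\delta>0$ for which $\det(I+M\Delta)=0$ for some $\Delta\in X_\delta$. If there is no such $\delta$, then $\mu(M)=0$. $\#$

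The following well-known fact restates the definition in terms of a null vector.

**Fact 1.1.** Let $t>0$. Then $t\le\mu(M)$ if and only if some $x\ne0$ satisfies

$$t\,\|P_ix\|\le\|P_iMx\|,\qquad i=1,\dots,m.\tag{1.1}$$

$\#$

The difficulty in the Fan–Tits theorem is to turn all the inequalities (1.1) into equalities at once. In [1] this is done by quoting Doyle's formula

$$\mu(M)=\max_{U\in\mathcal U}\rho(UM)=\max_{U\in\mathcal U}\rho(MU).\tag{1.2}$$

The standard proof of (1.2) [2, 3] relies on a lemma on complex polynomials in several variables: among the zeros of least $\ell^\infty$ norm, there is one whose coordinates all have the same modulus. The shortest variant known to us applies the maximum modulus principle to the reciprocal of a determinant on a family of polydiscs, and then passes to the limit by compactness. One can also appeal to the subharmonicity of the spectral radius. The proof below replaces this analytic step by a choice of $2n$ signs and one use of the intermediate value theorem.

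The closest earlier work concerns real matrices and blocks of size one. Pushing a determinant to a vertex of a cube is a classical device in the theory of interval matrices; see Rohn [4]. Rump [5, Theorem 3.1] showed that, for real $A$, the entrywise relations $|Ax|\ge t|x|$ and $|Ax|=t|x|$ have the same largest $t$ admitting a real solution $x\neq0$. The complex counterpart is [6, Theorem 2.4], and [7] gives a recent account of both. The vertex argument is thus not ours, although we write it out in full. Our contribution is the observation that this *real* argument proves the *complex block* theorem, provided one first aligns the blocks by a unitary matrix and then forgets the complex structure. We have not found this observation in the literature.

Section 2 states the theorem and the proposition behind it. Section 3 recovers the relations between optimizers on which the algorithm of [1] is based. The corresponding proofs are in Appendices A and B. The first three proofs in Appendix A make up the entire proof of the main theorem.

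## 2. The smooth optimization problems

**Theorem 2.1** (Fan and Tits). For every block-structure and every $M\in\mathbb C^{n\times n}$,

$$\mu(M)=\max_{x\in\mathbb C^n}\{\|Mx\| \mid \|P_ix\|\,\|Mx\|=\|P_iMx\|,\ i=1,\dots,m\},\tag{2.1}$$

$$\mu(M)=\max_{x\in\mathbb C^n}\{\|Mx\| \mid \|P_ix\|\,\|Mx\|\le\|P_iMx\|,\ i=1,\dots,m\}.\tag{2.2}$$

Both maxima are attained, and both statements remain true when $x$ is confined to the unit sphere or to the closed unit ball. $\#$

The theorem follows from Fact 1.1 and the next proposition, in which $\mu(M)$ plays no role.

**Proposition 2.1.** If $t\ge0$ and some $x\ne0$ satisfies (1.1), then there are a real number $s\ge t$ and a unit vector $y\in\mathbb C^n$ such that

$$s\,\|P_iy\|=\|P_iMy\|,\qquad i=1,\dots,m.\tag{2.3}$$

$\#$

The logical order of [1] can now be reversed.

**Corollary 2.1** (Doyle). For the block-structures considered here, (1.2) holds. $\#$

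**Remark 2.1.** The proof of Proposition 2.1 changes the signs of real and imaginary parts independently, so it may conjugate entries of a vector. This is harmless, because (2.3) involves only the norms of the blocks. It is also what makes the sign of a determinant useful, since the real determinant of a complex-linear map is never negative. The argument does not cover repeated scalar blocks, which are treated in [2, 3] but excluded in [1]. $\#$

**Remark 2.2.** The proof is constructive. From any nonzero feasible point of (2.2), it produces a feasible point of (2.1) whose objective value is at least as large, using $2n$ sign choices and one real eigenvector. The starting point need not be optimal. $\#$

## 3. Relations among the optimization problems

For completeness we also derive Theorem 4.1 of [1], so that it too is free of complex analysis. The argument is a condensed form of the one in [1], and shows that the uniqueness hypothesis made there is not needed.

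Let (P1) be the maximization in (2.1), (P2) the minimization of $\overline\sigma(DMD^{-1})$ over $\mathcal D$, and (P3) the maximization of $\rho(MU)$ over $\mathcal U$. Put

$$w_i(x)=\|P_ix\|^2M^HMx+\|Mx\|^2P_ix-M^HP_iMx .$$

As a vector of $\mathbb R^{2n}$, this is half the gradient of $\|P_ix\|^2\|Mx\|^2-\|P_iMx\|^2$.

**Definition 3.1.** A point $x$ is *regular* if $w_1(x),\dots,w_m(x)$ are linearly independent over $\mathbb R$. Real numbers $\lambda_i$ with $M^HMx=\sum_i\lambda_iw_i(x)$ are called *multipliers* for $x$. A regular point has at most one tuple of multipliers. $\#$

**Theorem 3.1** (Fan and Tits). Assume that $x$ is a regular global solution of (P1), and that $\overline\sigma(DMD^{-1})=\mu(M)$ for some $D\in\mathcal D$.

(a) If $D$ solves (P2), then $DMD^{-1}$ has a right singular vector $v$, belonging to its largest singular value, such that $D^{-1}v/\|D^{-1}v\|$ solves (P1).

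(b) The point $x$ has positive multipliers $\lambda_i$, and the solutions of (P2) are exactly the positive multiples of $\operatorname{diag}(\lambda_i^{1/2}I_{k_i})$.

(c) If $U\in\mathcal U$ and $U_i$ maps $(Mx)_i/\|(Mx)_i\|$ to $x_i/\|x_i\|$ whenever $x_i\ne0$, then $U$ solves (P3).

(d) If $U$ solves (P3) and $z$ is a unit eigenvector of $MU$ for an eigenvalue of modulus $\rho(MU)$, then $Uz$ solves (P1). $\#$

## Appendix A

In both appendices, $\mu$ stands for $\mu(M)$.

**Proof of Fact 1.1.** Since $\det(I+M\Delta)=\det(I+\Delta M)$, we have $t\le\mu$ if and only if $x=-\Delta Mx$ for some $x\ne0$ and some $\Delta\in X_{1/t}$. Taking norms block by block in this equation gives (1.1). Conversely, let $x\neq0$ satisfy (1.1) and put $v=Mx$. Take $\Delta_i=-x_iv_i^H/\|v_i\|^2$ if $v_i\ne0$, and $\Delta_i=0$ if $v_i=0$ (in which case $x_i=0$). Then $\Delta\in X_{1/t}$ and $x=-\Delta Mx$. $\#$

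**Proof of Proposition 2.1.** By (1.1), the vector $tx_i$ is no longer than $(Mx)_i$. Hence there are a unitary matrix $U_i$ and a number $r_i\in[0,1]$ with

$$t\,x_i=r_i\,U_i(Mx)_i,\qquad i=1,\dots,m.\tag{A.1}$$

Let $U=\operatorname{diag}(U_1,\dots,U_m)$. Identify $\mathbb C^n$ with $\mathbb R^{2n}$ by splitting each entry into its real and imaginary parts, and let $A$ be the real $2n\times2n$ matrix of the map $UM$. Define

$$f(c)=\det\big(tI_{2n}-\operatorname{diag}(c)\,A\big),\qquad c\in[-1,1]^{2n}.$$

By (A.1), $f$ vanishes at the point whose coordinates in the $i$th block all equal $r_i$. The variable $c_j$ occurs only in row $j$, so $f$ is affine in each $c_j$ separately. Starting from that zero, we can therefore move $c_1,\dots,c_{2n}$ in turn to $+1$ or $-1$ without increasing $f$. This gives a diagonal matrix $S$, with diagonal entries $\pm1$, such that

$$\det(tI_{2n}-SA)\le0 .$$

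The characteristic polynomial of $SA$ is real and monic, so it has a real root $s\ge t$. Let $y\in\mathbb R^{2n}=\mathbb C^n$ be a unit vector with $sy=SAy$. Neither $S$ nor $U$ changes the norm of any block, so $s\|P_iy\|=\|P_iMy\|$ for every $i$. $\#$

**Proof of Theorem 2.1.** If $x$ is feasible for (2.2) and $Mx\ne0$, then Fact 1.1 with $t=\|Mx\|$ gives $\|Mx\|\le\mu$. Thus $\|Mx\|\le\mu$ on the whole feasible set of (2.2).

For $t=\mu$, the system (1.1) has a nonzero solution. This is Fact 1.1 if $\mu>0$, and is trivial if $\mu=0$. Proposition 2.1 then provides $s\ge\mu$ and a unit vector $y$ satisfying (2.3). Squaring (2.3) and summing over $i$ gives $\|My\|=s$. Hence $y$ is feasible for (2.1), and $\mu\le s=\|My\|\le\mu$.

Each of the six feasible sets in the theorem contains $y$ and is contained in the feasible set of (2.2). All six maxima therefore equal $\mu$ and are attained at $y$. $\#$

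**Proof of Corollary 2.1.** Let $U\in\mathcal U$. An eigenvector of $UM$ with eigenvalue $\lambda$ satisfies (1.1) with $t=|\lambda|$, so $\rho(MU)=\rho(UM)\le\mu$. For the vector $y$ found above, corresponding blocks of $My$ and $\mu y$ have equal norms. Hence $UMy=\mu y$ for some $U\in\mathcal U$, and the bound is attained. $\#$

## Appendix B

**Proof of Theorem 3.1.** If $Mx=0$, then every $w_i(x)$ vanishes, contrary to regularity. So $\mu=\|Mx\|>0$, and the constraints read

$$\|P_iMx\|=\mu\|P_ix\|,\qquad i=1,\dots,m.\tag{B.1}$$

Summing squares gives $\|x\|=1$. Summing them with weights $d_i^2$ gives $\|DMx\|=\mu\|Dx\|$, so that $\overline\sigma(DMD^{-1})\ge\mu$ for all $D\in\mathcal D$. By hypothesis, the solutions of (P2) are precisely those $D$ for which equality holds, and such $D$ exist.

Take any solution $D$ and rescale it so that $\|Dx\|=1$; this does not change $DMD^{-1}$. The unit vector $v=Dx$ satisfies $\|DMD^{-1}v\|=\mu=\overline\sigma(DMD^{-1})$. It is therefore a right singular vector for the largest singular value, which proves (a).

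The singular vector equation for $v$ is $M^HD^2Mx=\mu^2D^2x$. Since $D^2=\sum_id_i^2P_i$,

$$\sum_{i=1}^m d_i^2\,w_i(x)=\|Dx\|^2M^HMx+\mu^2D^2x-M^HD^2Mx=M^HMx .$$

So the numbers $d_i^2$ are multipliers for $x$, and the uniqueness of multipliers gives (b).

In (c), (B.1) yields $UMx=\mu x$. Thus $\rho(MU)\ge\mu$, and $U$ solves (P3) by Corollary 2.1.

In (d), Corollary 2.1 gives $MUz=\lambda z$ with $|\lambda|=\mu$. Hence $\|MUz\|=\mu$ and $\|P_iMUz\|=\mu\|P_iz\|=\mu\|P_iUz\|$ for every $i$. By Theorem 2.1, $Uz$ solves (P1). $\#$
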